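# A LOCAL SMOOTHING METHOD OF ALMOST OPTIMAL COMPLEXITY FOR PIECEWISE SMOOTH PARABOLIC FIXED POINT AND CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study parabolic fixed point problems on a cube of any fixed dimension, with piecewise smooth Lipschitz nonlinearities such as the projection onto bounds. Suppose that Hölder continuous data are given to accuracy $\epsilon$ by polynomials of bounded degree on $N$ adaptive dyadic cells, none smaller than a fixed power of $\epsilon$. We show that for every $\delta>0$ a problem with a Lipschitz error bound can be solved to sup-norm accuracy $O(\epsilon)$ in $O(N\epsilon^{-\delta})$ real arithmetic operations. Nothing is assumed about the active set or the free boundary. The bound holds for viscous Bellman–Isaacs equations with finitely many controls and zero initial and Neumann data. It also holds for the global minimizer of nonconvex, regularized, bound constrained control problems with a smooth nonlinearity and a known quadratic growth constant. For boundary control in dimension $n$, with data having $s$ derivatives in space and $s/2$ in time, the cost is $O(\epsilon^{-(n+1)/s-\delta})$, and no deterministic method that samples the data can lower the exponent $(n+1)/s$.

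**Key words.** Compact fixed point problems, optimal control, bound constraints, computational complexity, semialgebraic approximation

**AMS subject classifications.** 49M25, 65J15, 65K10, 65M38, 65Y20

## 1. Introduction.

In this paper we ask how much work is needed to solve a bound constrained parabolic control problem in the $L^\infty$ norm. Kelley and Sachs [11] gave a mesh-independent trust region method for this problem, with a smoothing step that recovers uniform convergence. They pointed out that a continuum of constraints produces infinitely many knots. Their local theory, like that of the multilevel method in [10], rests on a hypothesis about the measure of the set where the activity of the constraints is in doubt. These results count iterations, and the cost of resolving the kinks of the solution is left open.

We show that the kinks do not affect the complexity exponent. On a cube, every solution of a piecewise smooth parabolic fixed point problem can be stored almost as cheaply as its data (Theorem 3.6). Under an error bound it can also be computed almost as cheaply (Theorem 3.8). Under quadratic growth the same holds for the global minimizer of the control problem (Theorem 3.10). The resulting exponents are sharp (Theorem 4.2). For $C^\infty$ data the work is $O(\epsilon^{-\delta})$ for every $\delta>0$, although the active set may be an essentially arbitrary closed set.

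Fast solvers for parabolic boundary control go back to [7]. With control constraints, the error estimates known to us for parabolic problems have a fixed order. The variational discretization of [8] gives order two in time in [5], and order three is reached in [16]. For elliptic problems, postprocessing gives order two under a hypothesis on the active set [13], and $hp$ methods converge exponentially for planar boundary control with finitely many switching points [18]. Global optimization in Hilbert space by branching is analyzed in [9]. We differ from these works in obtaining every order, with a matching operation count and no information on the free boundary.

The new device is a local form of the smoothing step. We freeze the long range part of the heat potentials and iterate a fixed number of times with the short range part. This reproduces all the kinks to high order and discards those left by earlier iterates. It plays the role of coarsening in [4]. The measure of complexity that we use is close to Yomdin's [19], and the long range summation follows [2], [17]. Our integration lemma is related to the root finding in [14] and the quadrature in [15]. A median of shifts was used to remove an exceptional set in [12].

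The results are asymptotic. The constants grow very rapidly with the dimension, $1/\delta$ and $1/\alpha$, and we make no claim of practical efficiency.

Let $\Omega=(0,1)^n$. Let $\Gamma$ be either a nonempty union of faces of $\Omega$, which we treat as disjoint, or $\Omega$ itself. Set $\Sigma=(0,T)\times\Gamma$ and $D=\dim\Gamma+2$. The control problem is to minimize

$$f(u)=\frac12\int_\Omega (y(T,\cdot)-z)^2+\frac\beta2\int_\Sigma (y-z_\Sigma)^2+\frac\alpha2\int_\Sigma(u-u_d)^2 \tag{1.1}$$

over $\mathcal U=\{u \mid u_{min}\le u\le u_{max}\}$, where $\alpha>0$, $\beta\ge0$, $u_{min}\le u_{max}$, and

$$y_t=\Delta y,\quad y(0,\cdot)=y_0,\quad \partial_\nu y=g(y)+u \text{ on }\Gamma,\quad \partial_\nu y=0\text{ on }\partial\Omega\setminus\Gamma. \tag{1.2}$$

If $\Gamma=\Omega$, the equation is $y_t=\Delta y+g(y)+u$ with $\partial_\nu y=0$. We assume that $g\in C^\infty(R)$ and that $g'$ is bounded. Solutions are understood in the mild sense. The problem in [11] has $n=1$, $\Gamma=\{1\}$, $\beta=0$ and $u_d=0$.

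The Neumann heat kernel $G(\tau,x,x')$ is the sum of $(4\pi\tau)^{-n/2}e^{-|x-x''|^2/4\tau}$ over the mirror images $x''$ of $x'$. We set $G=0$ for $\tau\le0$. For $0<\tau\le 2T$,

$$|\partial_\tau^i\partial_{x,x'}^{j}G|\le C_{ij}\,\tau^{-n/2-i-|j|/2}e^{-|x-x'|^2/8\tau}. \tag{1.3}$$

Write $X=(t,x)$ and $Y=(t',x')$. The potentials $V$, $V^*$ and $W$ map $v$ to $\int_\Sigma G(\tau,x,x')v(Y)\,dY$, with $\tau=t-t'$, $t'-t$ and $2T-t-t'$ respectively. The operators $A_1,A_2,A_3$ map $b$ to $\int_\Omega G(\tau,x,x')b(x')\,dx'$, with $\tau=t$, $T-t$ and $2T-t$. Let $\Pi_j$ be the $L^2(\Sigma)$ projection onto the functions that are polynomials of degree at most $j$ on each face.

Our general problem is the system

$$q=q^0+KF(a,q)\quad\text{on }\Sigma. \tag{1.4}$$

The data are vector functions $a$ on $\Sigma$ and $b$ on $\Omega$. The entries of $q^0$ are linear combinations of the $A_ib_j$, and $F$ acts pointwise. The entries of the matrix $K$ are linear combinations of $V$, $V^*$, $W$ and the $\Pi_j$. If $\Gamma=\Omega$, we also allow the first $x$-derivatives of the potentials.

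By (1.3), the kernel $k$ of any of these potentials satisfies

$$\sup_X\int_{\tau\le\vartheta}|k|\,dY+\sup_Y\int_{\tau\le\vartheta}|k|\,dX\le C\sqrt\vartheta. \tag{1.5}$$

A smooth cutoff at $\tau\approx\vartheta$ therefore splits $k$ into a part of norm $O(\sqrt\vartheta)$ on every $L^p$ and a smooth part whose first derivatives are bounded by a power of $1/\vartheta$. Hence $K$ is compact on $L^2$, maps $L^\infty$ boundedly into a Hölder space, and for every $\theta>0$ satisfies

$$\|Kv\|_\infty\le\theta\|v\|_\infty+C(\theta)\|v\|_2. \tag{1.6}$$

The $A_i$ are bounded on $L^\infty$. They also map Hölder functions to Hölder functions, being Gaussian averages of the even periodic extension. Finally, $V$ (and $\nabla V$ if $\Gamma=\Omega$) has norm $O(\lambda^{-1/2})$ in $L^p$ with weight $e^{-\lambda t}$, as does $V^*$ with weight $e^{\lambda t}$. We call this the Volterra property.

We end the section with our conventions on cost. Arithmetic operations on real numbers, comparisons, memory accesses, and values of fixed smooth functions such as $\exp$ and $g$ each count as one operation. Constants $C$, and the algorithms, may depend on the fixed parameters of the problem and on $\delta$ and the bounds $M,\mu$ below. They do not depend on $\epsilon$, $N$ or the particular data. We may assume that $\delta\le 1$ and that $\epsilon$ is small.

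## 2. Algorithms.

The method has an outer search in a space of fixed dimension and an inner two-level iteration. We describe both with exact operations and implement the operations in § 3.2.

### 2.1. Piecewise Polynomials.

A *piecewise polynomial* on $R^l$ of size $S\ge1$ and degree $r$ consists of at most $S$ polynomials, the *tests*, and one further polynomial, the *piece*, for each vector of signs $(-,0,+)$ that the tests take. All have degree at most $r$. The value at a point is that of the piece selected by the signs there.

A function is *tame* if the following holds on every cube and for every $\gamma>0$. It can be approximated uniformly to any accuracy $\eta\in(0,1)$ by a piecewise polynomial whose degree is independent of $\eta$, with size and construction cost $O(\eta^{-\gamma})$.

Smooth functions are tame, by interpolation on a grid. So are $\max$, $\min$ and the Euclidean norm, the last by interpolating the square root on geometrically graded intervals. Compositions of locally Lipschitz tame functions are tame by Lemma 3.1 below.

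### 2.2. Meshes.

A *box of size* $H=2^{-j}$ is the product of a dyadic subinterval of $[0,T]$ of length $TH^2$ and a dyadic cube of side $H$. It has $2^{n+2}$ children. A *mesh* is a finite tree of boxes obtained by subdividing $[0,T]\times\bar\Omega$, and its leaves are the *cells*.

A *mesh function* of size $S$ and degree $r$ on $\Sigma$ is such a piecewise polynomial on the trace of each cell on each face. Functions on $\Omega$ are treated in the same way. We place them on the slice $t'=T$ for $A_2$ and on $t'=0$ otherwise. With this convention $\tau\ge|t-t'|$ on the support of every kernel.

We use the metric $\varrho(X,Y)=\max(|x-x'|_\infty,\sqrt{|t-t'|/T})$. Let $\Lambda=4+2\lceil\log(1/\epsilon)\rceil$, and let $h$ be the largest power of two not exceeding $\epsilon^{\delta/(2n+4)}$.

Given a mesh with $N$ cells, we first subdivide all boxes larger than $h$. We then subdivide every box of size $H$ that lies within $2\Lambda H$ of a box of size $H$ that had been subdivided before this second step. The result is a tree with

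$$N_1\le CN\epsilon^{-\delta/2}\Lambda^{n+2} \tag{2.1}$$

cells. It has two properties.

1. If a box $B$ of size $H$ is subdivided, then every box $B'$ of size $H$ within $\Lambda H$ of $B$ is in the tree. Indeed, $B'$ is within $(3\Lambda+1)H\le 2\Lambda\cdot2H$ of a box of size $H$ subdivided before the second step, so the parent of $B'$ is subdivided.
2. The cells within $\Lambda H/2$ of a cell of size $H$ have sizes between $H/2$ and $2H$. This follows from property 1, applied to the parent of the given cell and to an ancestor of size $H/2$ of any smaller one.

Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ on $(-\infty,2T]$ and $\chi=0$ on $[4T,\infty)$. Let $H(X)$ be the size of the cell containing $X$. The *near part* of an operator with heat kernel $k$ has kernel $\chi(\tau/H(X)^2)k$, and the *far part* is the remainder. The $\Pi_j$ belong to the far part. By (1.5), uniformly in the mesh,

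$$K=K_{near}+K_{far},\qquad \|K_{near}\|_{\mathcal L(L^2)}\le Ch,\qquad \|K_{far}\|_{\mathcal L(L^p)}\le C\quad(p=2,\infty). \tag{2.2}$$

### 2.3. The Smoothing Cycle.

Let $F$ be bounded and Lipschitz. Since $K$ is compact, we can fix $\Pi=\Pi_j$, acting on each component, so that $\|(I-\Pi)K\|_{\mathcal L(L^2)}\,\mathrm{Lip}(F)\le1/2$. For $\zeta$ in the finite dimensional range of $\Pi$, let $q(\zeta)$ be the unique solution of

$$q=q^0+\zeta+(I-\Pi)KF(a,q). \tag{2.3}$$

The residual of $q(\zeta)$ in (1.4) is

$$R(\zeta)=\zeta-\Pi KF(a,q(\zeta)).$$

The solutions of (1.4) are exactly the $q(\zeta)$ with $R(\zeta)=0$, and these $\zeta$ lie in a fixed bounded set. We write $|\zeta|=\|\zeta\|_2$. Since $\zeta=\Pi(q(\zeta)-q^0)$,

$$|\zeta-\zeta'|\le\|q(\zeta)-q(\zeta')\|_2\le2|\zeta-\zeta'|. \tag{2.4}$$

The only quantity passed from one inner iteration to the next is a far field $\phi$.

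ALGORITHM 2.1. `cycle`$(\phi,q,\zeta)$

1. **Local smoothing:** *Set $q=0$. Repeat $m$ times: $q=q^0+\phi+K_{near}F(a,q)$.*
2. **Error reduction:** *Repeat $J$ times: $q=q^0+\zeta+(I-\Pi)KF(a,q)$.*
3. **Restriction:** *Set $\phi=\zeta+(K_{far}-\Pi K)F(a,q)$.*

The integers $m$ and $J$ will not depend on $\epsilon$. The next algorithm solves (2.3) to accuracy $O(\epsilon^\omega)$, where $\omega\ge2$ is fixed.

ALGORITHM 2.2. `reduced`$(\zeta,q,R)$

1. *Set $\phi=0$ and call* `cycle`$(\phi,q,\zeta)$ *a total of $\lceil\omega\log_2(1/\epsilon)\rceil+1$ times.*
2. *Set $R=\zeta-\Pi KF(a,q)$.*

### 2.4. The Complete Algorithm.

The outer iteration minimizes a merit function $\Psi$ on $R^k$ over a grid in a shrinking trust region.

ALGORITHM 2.3. `trgrid`$(\zeta,\Psi,\Delta_0,\Delta_{min},\kappa)$

1. *Set $\zeta=0$ and $\Delta=\Delta_0$.*
2. *Do while $\Delta>\Delta_{min}$: replace $\zeta$ by a minimizer of $\Psi$ among the points $\zeta+\kappa\Delta i$ with $i\in Z^k$ and $\kappa|i|\le2$, and halve $\Delta$.*

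ALGORITHM 2.4. `solve`$(q,\epsilon)$

1. *Refine the mesh of the data as in § 2.2.*
2. *Compute $\zeta$ by* `trgrid` *with $\Psi=|R|^2$, evaluating $R$ by* `reduced`.
3. *Call* `reduced`$(\zeta,q,R)$.
4. **Postsmoothing:** *Rescale the trace of each cell to $[0,1]^l$. Replace each component of $q(X)$ by the median of its values at the points $(1-\sigma)X+\sigma i/\nu$, $i\in\{1,\dots,\nu\}^l$.*

The remaining parameters are chosen in the proofs.

## 3. Convergence Results.

Our standing assumptions are as follows, with $M\ge1$.

ASSUMPTION 3.1.

1. *$F$ is bounded, Lipschitz and tame.*
2. *The data are Hölder continuous with exponent $1/M$ and norm at most $M$.*
3. *We are given a mesh with $N$ cells, none of size less than $\epsilon^M$. We are also given mesh functions of size, degree and sup norm at most $M$ that are uniformly within $M\epsilon$ of the data.*

A tilde marks a quantity formed exactly from the approximate data in part 3. The algorithms use only the approximate data.

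### 3.1. Integration of Piecewise Polynomials.

In this subsection exponents $c$ depend only on the numbers of variables. It is essential that they do not depend on the degree.

We use two published facts. First, $S$ polynomials of degree $r$ in $l$ variables take $O(S^l)$ sign vectors, and these can be listed in $O(S^{l+1})$ operations, with constants depending on $r$ and $l$ [1, Chs. 7 and 13]. Second, if a polynomial $p$ of degree at most $r$ has largest coefficient of modulus one, then $\{x\in[0,1]^l\mid |p(x)|<\rho\}$ has measure at most $C\rho^{1/r}$ [3].

LEMMA 3.1. *Let $L$ piecewise polynomials of size $S$ and degree $r$ be given. Their sum, their values sorted in increasing order, and their substitution into another such function of a fixed number of variables are piecewise polynomials. The degree is bounded in terms of $r$, and the size and construction cost are at most $C(r)(SL)^c$.*

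*Proof.* Take the union of the tests and list its sign vectors. For sorting, add as tests the differences of the pieces that occur together. For substitution, add the outer tests composed with the inner pieces that occur together. In each case the new sign vector determines the piece. □

Integration requires the roots of the tests. We do not need to identify them. A short list of polynomial formulas, one of which is accurate, will suffice. For $p(t)=\sum_{i=0}^rp_it^i$, let $\|p\|=\max|p_i|$.

LEMMA 3.2. *Fix $r\ge0$, $M_0\ge1$ and $\gamma\in(0,1]$. For $0<\rho\le1/2$ one can construct, in $C\rho^{-\gamma}$ operations, at most $C\rho^{-\gamma}$ complex polynomials $\theta_j(p_0,\dots,p_r)$ of degree at most $C$ with the following property. If*

$$\rho/M_0\le\|p\|\le M_0,\qquad p(t_*)=0,\qquad |t_*|\le M_0,$$

*then $|t_*-\theta_j(p)|\le r\rho$ for some $j$.*

*Proof.* We use induction on $r$, for all $M_0$ and $\gamma$. There is nothing to prove if $r=0$.

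Since $p(t_*)=0$, we have $|p_0|\le C\|p'\|$. Hence $\rho/M_1\le\|p'\|\le M_1$ for a constant $M_1\ge M_0+1$. Begin the list with the zero polynomial and the polynomials for $(r-1,M_1,\gamma/2)$, applied to $p'$.

Let $t_i$ be the zeros of $p'$, and let $d$ be the smaller of $1$ and the distance from $t_*$ to these zeros. If $d\le\rho$, the list already suffices. Otherwise some listed value $\theta$ satisfies $|t_*-\theta|\le Cd$, where we take $\theta=0$ if $d=1$. We may assume that $|t_*-\theta|>\rho$.

We have $|t_*-t_i|\ge d\max(1,|t_i|)/(2M_0)$. Factoring $p'$ therefore gives

$$\rho^r/C\le|p'(t_*)|\le C,\qquad \left|\frac{p'(t)}{p'(t_*)}-1\right|\le \frac{C|t-t_*|}{d}\quad\text{for }|t-t_*|\le d. \tag{3.1}$$

Let $\kappa=\rho^{\gamma/10}/C_0$, with $C_0$ large. There is a set $\mathcal N$ of $O(\kappa^{-2}\log(1/\rho))$ complex numbers that approximates, to relative accuracy $\kappa$, every number of modulus between $\rho/C$ and $C\rho^{-r}$. Take $\lambda_1,\lambda_2\in\mathcal N$ approximating $t_*-\theta$ and $1/p'(t_*)$.

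Then $\theta+\lambda_1$ lies in the disc $|t-t_*|\le C\kappa d\le d$. By (3.1), the chord map $t\mapsto t-\lambda_2p(t)$ reduces the distance to $t_*$ on this disc by a factor $C\kappa\le\rho^{\gamma/10}$. After $\lceil10/\gamma\rceil$ steps from $\theta+\lambda_1$, the error is at most $\rho$.

The result of these steps is a polynomial of bounded degree in the coefficients of $p$. We append it for every choice of $\theta$, $\lambda_1$ and $\lambda_2$. The list then has $O(\rho^{-\gamma/2-4\gamma/10}\log^2(1/\rho))$ members. □

LEMMA 3.3. *Let $v(x,t)$ be a piecewise polynomial of size $S$ and degree $r$, with $|v|\le1$ on $[0,1]^{l}\times[0,1]$. Let $\gamma,\eta\in(0,1]$. One can construct a piecewise polynomial $\hat v$ with $|\hat v|\le1$ on $[0,1]^l$ and*

$$\int_{[0,1]^l}\Big|\hat v(x)-\int_0^1v(x,t)\,dt\Big|\,dx\le\eta.$$

*Its degree is at most $C(r,\gamma)$, and its size and cost are at most $C(r,\gamma)(S\eta^{-\gamma})^c$.*

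*Proof.* We may take $r\ge1$. Normalize each nonzero test $p$ so that its largest coefficient has modulus one. Let $\rho=c_0(\eta/S)^{2r}$, with $c_0$ small. Outside a set of $x$ of measure at most $CS\rho^{1/r}$, all these tests satisfy $\rho\le\|p(x,\cdot)\|\le C$.

Apply Lemma 3.2, with exponent $\gamma/2r$, to each $p(x,\cdot)$. Take the real parts of the values, clip them to $[0,1]$, add $0$ and $1$, and sort. This gives piecewise polynomials

$$0=t_0(x)\le\dots\le t_L(x)=1,\qquad L\le CS\rho^{-\gamma/2r}.$$

For $x$ outside the exceptional set, no nonzero test vanishes on $[t_{i-1}+2r\rho,\ t_i-2r\rho]$. Thus $v(x,\cdot)$ is a single polynomial on that interval.

Let $\hat v(x)$ be the sum, over those intervals that are nonempty, of a Gauss rule exact for degree $r$. The weights are positive, so $|\hat v|\le1$. The $L^1$ error is at most $4r\rho L+CS\rho^{1/r}$, which is at most $\eta$ for small $c_0$. The bounds on degree, size and cost follow from a fixed number of applications of Lemma 3.1. □

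### 3.2. Local Convergence.

We next implement the operations in Algorithm `cycle`. The last assertion of the following lemma is what keeps the iterates from becoming more and more complicated.

LEMMA 3.4. *Fix $\omega$, $\gamma\in(0,1]$, $r$ and $M_1$. Let the inputs be mesh functions on the refined mesh, of size $S$, degree $r$ and sup norm at most $M_1$. Then $F$, the $\Pi_j$, and the near and far parts of the potentials and of the $A_i$ can each be applied with $L^2$ error at most $\epsilon^\omega$, in $CN_1(S\epsilon^{-\gamma})^c$ operations. The output has size at most $C(S\epsilon^{-\gamma})^c$, degree at most $C$, and sup norm bounded in terms of $M_1$. The exponent $c$ depends only on the numbers of variables.*

*For far parts and projections, the output has size $O(\epsilon^{-c\gamma})$ and bounded degree, with bounds that do not depend on $S$ or $r$.*

*Proof.* For $F$ we use tameness and Lemma 3.1. Integrals of a mesh function against a polynomial over a box are obtained to any power of $\epsilon$ by repeated use of Lemma 3.3. Whenever we use that lemma with $\eta=\epsilon^{\omega'}$, we give it the exponent $\gamma/\omega'$. This settles the $\Pi_j$.

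*Near parts.* Let $X$ lie in a cell of size $H\ge\epsilon^M/2$. By (1.3), the near kernel is smaller than any power of $\epsilon$ unless $\varrho(X,Y)\le\Lambda H/2$. By property 2 of the mesh, only $O(\Lambda^{n+2})$ cells contribute. Since $\tau\le4Th^2$, only the $3^n$ nearest images need be kept.

We may also discard $\tau<\epsilon^{\omega'}$ for large $\omega'$, at the price of an $L^2$ error $O(\epsilon^{\omega'/2})$. For the potentials this follows from (1.5). For the $A_i$, only a set of measure $O(\epsilon^{\omega'})$ is affected.

There remain $O(\Lambda)$ dyadic intervals $\vartheta\le\tau\le2\vartheta$. On each of them, the term of an image $x''$ is a power of $\vartheta$ times a function of $\tau/\vartheta$ and $(x-x'')/\sqrt\vartheta$ with bounded derivatives of every order. The term is negligible for $|x-x''|>\Lambda\sqrt\vartheta$. Interpolate on a grid of width $\epsilon^\gamma$ in these variables, with a sufficiently large fixed degree. This gives a piecewise polynomial kernel of size $O(\Lambda^2\epsilon^{-\gamma})$, accurate to any prescribed power of $\epsilon$ and bounded by a power of $1/\epsilon$.

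Multiply by the input, rescale each pair of cells to a unit cube, and integrate out the at most $n+1$ variables of $Y$ by Lemma 3.3. The $L^1$ errors add and can be made smaller than any prescribed power of $\epsilon$. Sum the contributions and clip the sum to the bound $CM_1$ satisfied by the exact result. Clipping does not increase the error, and it converts the $L^1$ estimate into the required $L^2$ estimate.

*Far parts.* On a cell of size $H_0$, the far kernel is the sum over $H=2H_0,4H_0,\dots,1$ of

$$k_H=\big(\chi(\tau/H^2)-\chi(4\tau/H^2)\big)k.$$

After rescaling a pair of boxes of size $H$ to a unit cube, all derivatives of $k_H$ are $O(H^{-n-1})$. Also $k_H$ is negligible unless $\varrho(X,Y)\le\Lambda H/2$. The ancestor of size $H$ of our cell is subdivided. By property 1, all the boxes of size $H$ that contribute are in the tree.

Split each box of the tree into descendants that are smaller by a factor of about $\epsilon^{\gamma}$. On each contributing pair of descendants, replace $k_H$ by its tensor product interpolant. A degree that depends only on $\omega$, $\gamma$, $M$ and $n$ gives the required uniform accuracy. The output on a descendant is then a polynomial whose coefficients are linear combinations of moments of the input over other descendants.

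Each cell has $O(\Lambda)$ ancestors, so all the moments and combinations cost $CN_1(S\epsilon^{-\gamma})^c$ operations. On each cell the output is a sum of $O(\Lambda)$ functions, each polynomial on a grid defined by $O(\epsilon^{-2\gamma})$ hyperplanes. Neither the grids nor the degree depend on the input. □

LEMMA 3.5. *Let parts 1 and 3 of Assumption 3.1 hold, and fix $\omega\ge2$ and $\delta_1>0$. For suitable $m$ and $J$, and for $\zeta$ in a fixed bounded set, Algorithm* `reduced` *computes $\tilde q(\zeta)$ and $\tilde R(\zeta)$ with $L^2$ error $O(\epsilon^\omega)$ in $O(N_1\epsilon^{-\delta_1})$ operations. The computed $q$ has bounded degree and size $O(\epsilon^{-\delta_1})$.*

*Proof.* Let $\bar q=\tilde q(\zeta)$ and $\bar\phi=\zeta+(K_{far}-\Pi K)F(\tilde a,\bar q)$. Then

$$\bar q=\tilde q^0+\bar\phi+K_{near}F(\tilde a,\bar q).$$

Suppose first that the operations are exact. By (2.2), step 1 of `cycle` ends with

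$$\|q-\bar q\|_2\le2\|\phi-\bar\phi\|_2+C(Ch)^m.$$

Step 2 multiplies this error by at most $2^{-J}$. Step 3 gives $\|\phi_+-\bar\phi\|_2\le C_1\|q-\bar q\|_2$, with $C_1$ independent of the mesh. Choose $J$ so that $2^{1-J}C_1\le1/2$, and choose $m\ge\omega(2n+4)/\delta$. Then

$$\|\phi_+-\bar\phi\|_2\le\tfrac12\|\phi-\bar\phi\|_2+C\epsilon^\omega. \tag{3.2}$$

Including the formation of $\tilde q^0$, a cycle consists of a fixed number of linear combinations and operations from Lemma 3.4. Each exact operation on the iterates is Lipschitz in $L^2$, so (3.2) remains true for the computed cycle. This proves the error estimate.

The computed $\phi_+$ is a sum of far parts and polynomials, formed from the bounded values of $F$. Its degree and sup norm are therefore bounded, and its size is $O(\epsilon^{-c\gamma})$, independently of the previous $\phi$. Every cycle thus starts from an input that obeys the same bounds.

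Within a cycle, the sizes and the work per cell are $O(\epsilon^{-c'\gamma})$. Here $c'$ depends on $c$, $m$ and $J$, but not on $\gamma$, because $c$ is independent of the degrees. We now choose $\gamma$ with $c'\gamma\le\delta_1/2$. There are $O(\log(1/\epsilon))$ cycles, which completes the proof. □

Our first main result requires no stability or uniqueness.

THEOREM 3.6. *Let Assumption 3.1 hold and let $\delta>0$. Every solution $q^*$ of (1.4) is uniformly within $C\epsilon$ of a mesh function of bounded degree that is described by at most $CN\epsilon^{-\delta}$ real numbers. If $q^*=q(\zeta^*)$ and $|\zeta-\zeta^*|=O(\epsilon)$, then steps 1, 3 and 4 of Algorithm* `solve` *compute such a function from $\zeta$ in $CN\epsilon^{-\delta}$ operations.*

*Proof.* It suffices to prove the second statement. Subtracting two copies of (2.3) gives

$$\|\tilde q(\zeta)-q(\zeta')\|_2\le C(\epsilon+|\zeta-\zeta'|). \tag{3.3}$$

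Subtract again, and use (1.6) with $\theta\,\mathrm{Lip}(F)\le1/2$ together with the boundedness of $\Pi K$ from $L^2$ to $L^\infty$. We obtain the same estimate in $L^\infty$. Hence $\|\tilde q(\zeta)-q^*\|_\infty\le C_1\epsilon$.

By (1.4), $q^*$ is Hölder continuous with a fixed exponent $\kappa_0$ and bounded norm. Take $\sigma=\epsilon^{1/\kappa_0}$. Consider one component of the output $q$ of step 3, of size $S$, and a point $X$ in a rescaled cell. On the cube $Q=(1-\sigma)X+\sigma[0,1]^l$ we have $|q^*-q^*(X)|\le C_2\epsilon$. Let

$$Z=\{Y\in Q\mid |q(Y)-q^*(X)|>(C_1+C_2+1)\epsilon\}.$$

Almost everywhere on $Z$ we have $|q-\tilde q(\zeta)|>\epsilon$. By Lemma 3.5 and Chebyshev's inequality, the relative measure of $Z$ in $Q$ is $O(\epsilon^{2\omega-2-MD-l/\kappa_0})$. We fix $\omega$ so that this exponent is positive. For small $\epsilon$ the relative measure is then less than $1/4$.

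Every line meets $Z$ in $O(S)$ intervals. Replace the integral of the indicator of $Z$ by a sum over the grid of step 4, one variable at a time. This shows that the fraction of grid points in $Z$ differs from the relative measure by $O(S/\nu)$. With $\nu$ a large multiple of $S$, fewer than half of the grid points lie in $Z$. Hence the median is within $(C_1+C_2+1)\epsilon$ of $q^*(X)$.

By Lemma 3.1, step 4 has size and cost $O(S^c)$ per cell. Take $\delta_1$ in Lemma 3.5 so small that all size and work per cell are $O(\epsilon^{-\delta/4})$, and use (2.1). □

### 3.3. Global Convergence.

LEMMA 3.7. *Let $|\zeta^*|\le\Delta_0$. Suppose that, for some number $\Psi_0$ and all $|\zeta|\le4\Delta_0$, the computed merit function satisfies*

$$c_1|\zeta-\zeta^*|^2-C_1\eta^2\le\Psi(\zeta)-\Psi_0\le C_1|\zeta-\zeta^*|^2+C_1\eta^2. \tag{3.4}$$

*Then, with a suitable constant $\kappa$ and with $\Delta_{min}=C\eta$, Algorithm* `trgrid` *returns a point within $C\eta$ of $\zeta^*$ after $O(\log(1/\eta))$ evaluations.*

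*Proof.* All trial points have norm at most $4\Delta_0$. Suppose that $|\zeta-\zeta^*|\le\Delta$ and $\kappa\sqrt k\le1$. Then one trial point is within $\kappa\sqrt k\Delta$ of $\zeta^*$. The best trial point therefore satisfies

$$c_1|\zeta_+-\zeta^*|^2\le C_1k\kappa^2\Delta^2+2C_1\eta^2.$$

The right side is at most $c_1\Delta^2/4$ if $\kappa$ is small and $\Delta\ge C\eta$. The claim follows by induction, since each grid has a bounded number of points. □

ASSUMPTION 3.2. *Problem (1.4) has a solution $q^*$ such that, for all $q\in L^2$,*

$$\|q-q^*\|_2\le M\|q-q^0-KF(a,q)\|_2.$$

THEOREM 3.8. *Let Assumptions 3.1 and 3.2 hold and let $\delta>0$. Then Algorithm* `solve` *returns a mesh function $q$ with $\|q-q^*\|_\infty\le C\epsilon$ in at most $CN\epsilon^{-\delta}$ operations.*

*Proof.* Write $q^*=q(\zeta^*)$. By (2.4) and Assumption 3.2,

$$|\zeta-\zeta^*|/M\le|R(\zeta)|\le C|\zeta-\zeta^*|.$$

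By (3.3) and Lemma 3.5, the computed residual is within $C\epsilon$ of $R(\zeta)$. Hence (3.4) holds with $\eta=\epsilon$ and $\Psi_0=0$. Lemma 3.7 and Theorem 3.6 complete the proof. □

If the system with the approximate data itself satisfies Assumption 3.2, the same argument applies to $\tilde R$ with $\eta=\epsilon^2$. Steps 1–3 then find the solution of that system with $L^2$ error $O(\epsilon^2)$, within the same bound on the work. We use this in the next subsection.

### 3.4. The Control Problem.

The data are now $u_{min},u_{max},u_d,z_\Sigma,y_0$ and $z$. We write the projection as $\mathcal Pv=\max(u_{min},\min(u_{max},v))$. For the approximate data, this amounts to replacing $\tilde u_{max}$ by $\max(\tilde u_{min},\tilde u_{max})$.

Let $w=y|_\Sigma$ and $d^0=A_3y_0-A_2z$. By the semigroup property of $G$, the gradient is $\nabla f(u)=\alpha(u-u_d)+d$, where

$$\begin{aligned} w&=A_1y_0+V(g(w)+u),\\ d&=d^0+W(g(w)+u)+V^*\big(g'(w)d+\beta(w-z_\Sigma)\big).\end{aligned} \tag{3.5}$$

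For the same reason, with $F_1=g(w)+u$,

$$f(u)=\text{const}+(d^0,F_1)+\tfrac12(WF_1,F_1)+\tfrac\beta2\|w-z_\Sigma\|_2^2+\tfrac\alpha2\|u-u_d\|_2^2. \tag{3.6}$$

By the Volterra property, (3.5) has a unique solution $w(u),d(u)$. If $u$ and the data are bounded by $M$, this solution is bounded by a constant $M_2$.

The optimality system may have many solutions, so we convexify in finitely many directions. For $\xi$ in the range of $\Pi_j$, let

$$f_\xi(u)=f(u)+\tfrac L2|\Pi_ju-\xi|^2.$$

LEMMA 3.9. *There are $j$ and $L>0$, independent of $u_d$ and $\xi$, such that for all data and all $u,u'$ bounded by $M$,*

$$(\nabla f_\xi(u)-\nabla f_\xi(u'),u-u')\ge\tfrac\alpha2\|u-u'\|_2^2.$$

*Proof.* Let $e=u-u'$. Subtracting two copies of (3.5) and using the Volterra property gives

$$\|w(u)-w(u')\|_2\le C\|Ve\|_2,\qquad \|d(u)-d(u')\|_2\le C(\|Ve\|_2+\|We\|_2).$$

Since $V$ and $W$ are compact, for large $j$ the last expression is at most $\frac\alpha4\|e\|_2+C_1|\Pi_je|$. Young's inequality gives the result with $L=C_1^2/\alpha$. □

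THEOREM 3.10. *Let the data of (1.1)–(1.2) satisfy parts 2 and 3 of Assumption 3.1, and let $\delta>0$.*

1. *Every stationary point is uniformly within $C\epsilon$ of a mesh function of bounded degree that is described by $CN\epsilon^{-\delta}$ real numbers.*
2. *Suppose that, for a given $\mu>0$ and some $u^*\in\mathcal U$,*

$$f(u)\ge f(u^*)+\mu\|u-u^*\|_2^2\quad\text{for all }u\in\mathcal U. \tag{3.7}$$

*Then such an approximation of the global minimizer $u^*$ can be computed, with no initial guess, in $CN\epsilon^{-\delta}$ operations.*

*Proof.* By Lemma 3.9, $f_\xi$ has a unique minimizer $v(\xi)$ on $\mathcal U$, and $v$ is Lipschitz in $\xi$. We write the optimality system for $v(\xi)$ in the form (1.4), with unknown $q=(w,d,\psi)$. It consists of (3.5) and

$$\psi=L\Pi_ju,\qquad\text{where}\quad u=u(q)=\mathcal P\big(u_d-\alpha^{-1}(d+\psi-L\xi)\big). \tag{3.8}$$

On the right side of (3.5) we clip $w$ and $d$ to $[-M_2,M_2]$. We also clip the data to their known range, and count $\xi$ among the data. Then $F$ is bounded, Lipschitz and tame.

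We verify Assumption 3.2. Let $q$ have a residual of norm $\eta$, and let $u=u(q)\in\mathcal U$. By the Volterra property, $w$ and $d$ are within $C\eta$ of $w(u)$ and $d(u)$ in $L^2$. Therefore

$$u=\mathcal P(u-\alpha^{-1}\nabla f_\xi(u)+e),\qquad\|e\|_2\le C\eta.$$

Adding the variational inequalities for $u$ and $v(\xi)$ and using Lemma 3.9 gives $\|u-v(\xi)\|_2\le2\|e\|_2$. Hence $q$ is within $C\eta$ of the solution. This argument uses only the boundedness of the data, so it applies to the approximate data as well. Inserting the solution for the approximate data into the exact system gives

$$\|\tilde v(\xi)-v(\xi)\|_2\le C\epsilon. \tag{3.9}$$

A stationary point $u$ of $f$ equals $v(\Pi_ju)$. Part 1 thus follows from Theorem 3.6, (3.8) and Lemma 3.1.

For part 2, let $E(\xi)=\min_{\mathcal U}f_\xi$ and $\xi^*=\Pi_ju^*$. By (3.7),

$$c_1|\xi-\xi^*|^2\le E(\xi)-f(u^*)\le\tfrac L2|\xi-\xi^*|^2,\qquad c_1=\frac{\mu L}{2\mu+L}.$$

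We have $\nabla E(\xi)=L(\xi-\Pi_jv(\xi))$, and similarly for $\tilde E$. So (3.9) gives $|\nabla(\tilde E-E)|\le C\epsilon$, and

$$|(\tilde E-E)(\xi)-(\tilde E-E)(\xi^*)|\le\tfrac{c_1}2|\xi-\xi^*|^2+C\epsilon^2.$$

By the remark after Theorem 3.8, we can solve the system with the approximate data to $L^2$ accuracy $O(\epsilon^2)$. By (3.6) and Lemma 3.4, we can then evaluate $\tilde E(\xi)$, up to a constant independent of $\xi$, with error $O(\epsilon^2)$. These values satisfy (3.4) with $\eta=\epsilon$. Hence `trgrid` finds $\xi$ with $|\xi-\xi^*|\le C\epsilon$ after $O(\log(1/\epsilon))$ evaluations.

The approximate data, together with this $\xi$, are uniformly within $C\epsilon$ of the exact data together with $\xi^*$. Since $v(\xi^*)=u^*$, Theorem 3.8 and (3.8) give the required approximation. Running the argument with $\delta/2$ absorbs the logarithmic factors. □

Condition (3.7) says nothing about the active set. It holds with $\mu=\alpha/2$ whenever $g$ is affine. In general it holds, for some $\mu$, after almost every finite dimensional perturbation.

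PROPOSITION 3.11. *Let $j$ be as in Lemma 3.9. For almost every $\zeta$ in the range of $\Pi_j$, the problem with $u_d$ replaced by $u_d+\zeta$ satisfies (3.7) for some $\mu>0$.*

*Proof.* The replacement adds $-\alpha(\zeta,u)$ and a constant to $f$. The function $\Phi(\zeta)=\sup_{\mathcal U}\{\alpha(\zeta,u)-f(u)\}$ is convex and Lipschitz. By Alexandrov's theorem [6], it has a second order expansion at almost every point. Translate such a point to $0$. Then, for some $\xi^*$ and all $\zeta$,

$$\Phi(\zeta)\le\Phi(0)+\alpha(\xi^*,\zeta)+C|\zeta|^2.$$

Taking $\zeta$ to be a small multiple of $\Pi_ju-\xi^*$ gives

$$f(u)-\inf f\ge c_2|\Pi_ju-\xi^*|^2,\qquad c_2>0.$$

Hence $\inf f_{\xi^*}=\inf f$, and $u^*=v(\xi^*)$ minimizes $f$. By Lemma 3.9,

$$\tfrac\alpha4\|u-u^*\|_2^2\le f_{\xi^*}(u)-\inf f\le\Big(1+\frac L{2c_2}\Big)(f(u)-\inf f).\qquad\square$$

## 4. Examples.

Our first example is the viscous Bellman–Isaacs equation

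$$v_t=\Delta v+\max_i\min_j\{b_{ij}(t,x)\cdot\nabla v+\ell_{ij}(t,x)\},\qquad v(0,\cdot)=0,\qquad\partial_\nu v=0, \tag{4.1}$$

with $i$ and $j$ ranging over finite sets.

COROLLARY 4.1. *Let the $b_{ij}$ and $\ell_{ij}$ satisfy parts 2 and 3 of Assumption 3.1. For every $\delta>0$, the solution $v$ of (4.1) and its gradient can be computed with uniform error $C\epsilon$ in $CN\epsilon^{-\delta}$ operations.*

*Proof.* Take $\Gamma=\Omega$, $q=(v,\nabla v)$ and $K=(V,\nabla V)$. By the Volterra property, the fixed point map is a contraction in weighted $L^\infty$ and $L^2$ norms. The first contraction gives a uniform bound on $q$, at which we clip the argument of the Hamiltonian. The second, which survives clipping, gives Assumption 3.2. Apply Theorem 3.8. □

Next we consider data of prescribed smoothness $s>0$. Let $\mathcal H^s_M$ be the class of data whose restrictions to lines parallel to a space axis have $C^s$ norm at most $M$, and whose restrictions to time lines have $C^{s/2}$ norm at most $M$. Recall that $D=n+1$ for boundary control and $D=n+2$ if $\Gamma=\Omega$.

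THEOREM 4.2. *Consider either the control problems with data in $\mathcal H^s_M$ that satisfy (3.7) with a fixed $\mu$, or the equations (4.1) with data in $\mathcal H^s_M$. For every $\delta>0$, the solution can be computed with uniform error $\epsilon$ from $O(\epsilon^{-D/s})$ point values of the data, in*

$$O(\epsilon^{-D/s-\delta})$$

*operations. If $M$ is large enough, every deterministic algorithm that achieves this error from point values needs at least $\epsilon^{-D/s}/C$ of them in the worst case.*

*Proof.* Subdivide the boxes that meet $\bar\Sigma$, $\{t=0\}$ or $\{t=T\}$ down to a size $H$ comparable to $\epsilon^{1/s}$. There are $O(H^{-D})$ cells. Tensor product interpolation of degree $\lceil s\rceil$ has error $O(H^s)$, as one sees by interpolating in one variable at a time. Theorem 3.10 and Corollary 4.1, with $\epsilon$ reduced by a constant factor, give the upper bound.

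For the lower bound, partition $\Sigma$ into about $H^{-D}$ boxes of size $H$. Each supports a smooth nonnegative bump of height comparable to $H^s$. Any sum of these bumps belongs to $\mathcal H_1^s$.

In the control problem, take $y_0=z=z_\Sigma=0$ and $u_{max}=2$, and let $u_{min}$ be zero or a single bump. Let $u_d$ be a negative constant, so large in modulus that $\nabla f\ge2\mu$ on $\mathcal U$. Then

$$f(u)-f(u_{min})\ge2\mu\int_\Sigma(u-u_{min})\ge\mu\|u-u_{min}\|_2^2,$$

so (3.7) holds with $u^*=u_{min}$. Suppose that, when $u_{min}=0$, the algorithm samples no point in the interior of some box. It then returns the same answer for the bump in that box. This is impossible if $H$ is a large multiple of $\epsilon^{1/s}$.

In (4.1), take $b_{ij}=0$ and $\ell_{ij}=\ell$. Suppose that half of the boxes are not sampled when $\ell=0$. Placing bumps in all of them changes $\int_\Omega v(T,\cdot)=\int_\Sigma\ell$ by at least $H^s/C$, and the same conclusion follows. □

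In particular, for $C^\infty$ data the work is $O(\epsilon^{-\delta})$ for every $\delta>0$. Our last example shows that smooth data do not make the active set regular, and that curved pieces are necessary.

Let $\Gamma$ be a single face or $\Omega$. Take $g=0$, $\beta=0$, $y_0=z=0$, $u_{min}=0$ and $u_{max}=2$. Let $p\le1$ be a smooth function that is nonpositive near $t=T$, and set

$$p_+=\max(p,0),\qquad u_d=p+\alpha^{-1}Wp_+.$$

The kernel of $W$ is smooth for $t'$ away from $T$, so $u_d\in C^\infty$. By (3.5), the minimizer is $u^*=p_+$.

Every closed set that contains a neighborhood of $\{t=T\}$ is the zero set of such a $p\ge0$. It is then the active set, and strict complementarity fails at all of its points. Theorem 3.10 applies nevertheless.

PROPOSITION 4.3. *Let $l=\dim\Sigma\ge2$. In this example take $p=\rho_0^2-|X-X_0|^2$, where $\rho_0\le 1$ and the closed ball $\{p\ge0\}$ lies inside $\Sigma$. A function that is a polynomial of degree $r$ on each of $N$ convex sets covering $\Sigma$, and is uniformly within $\epsilon$ of $u^*$, has $N\ge\epsilon^{-(l-1)/2}/C(r)$ for small $\epsilon$.*

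*Proof.* The quadratics on $[0,1]$ with values in $[-1,1]$ and end values $-1$ and $1$ form a compact set. None has a polynomial positive part. Hence their positive parts are at uniform distance at least some $c_r>0$ from the polynomials of degree $r$.

Let $\kappa=2/c_r$. None of the convex sets can meet both the sphere $\{p=-\kappa\epsilon\}$ and the ball $\{p\ge\kappa\epsilon\}$. Otherwise it would contain a segment on which $p/(\kappa\epsilon)$ is such a quadratic, and the error there would be at least $2\epsilon$.

Each set that meets the sphere is therefore separated from the ball by a hyperplane. It covers at most a cap of the sphere, of area $O(\epsilon^{(l-1)/2})$. Since the sets cover the sphere, the bound follows. □

Thus no refinement by convex elements of fixed degree, however anisotropic, can attain the rates of Theorem 4.2 for large $s$ when $\dim\Sigma\ge2$.

## REFERENCES

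[1] S. BASU, R. POLLACK, AND M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[2] A. BRANDT AND A. A. LUBRECHT, *Multilevel matrix multiplication and fast solution of integral equations*, J. Comput. Phys., 90 (1990), pp. 348–370.

[3] YU. A. BRUDNYI AND M. I. GANZBURG, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv., 7 (1973), pp. 345–356.

[4] A. COHEN, W. DAHMEN, AND R. DEVORE, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal., 41 (2003), pp. 1785–1823.

[5] N. VON DANIELS, M. HINZE, AND M. VIERLING, *Crank–Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems*, SIAM J. Control Optim., 53 (2015), pp. 1182–1198.

[6] L. C. EVANS AND R. F. GARIEPY, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] W. HACKBUSCH, *On the fast solving of parabolic boundary control problems*, SIAM J. Control Optim., 17 (1979), pp. 231–244.

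[8] M. HINZE, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[9] B. HOUSKA AND B. CHACHUAT, *Global optimization in Hilbert space*, Math. Program., 173 (2019), pp. 221–249.

[10] C. T. KELLEY AND E. W. SACHS, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667.

[11] ———, *A trust region method for parabolic boundary control problems*, SIAM J. Optim., 9 (1999), pp. 1064–1081.

[12] J. LU, Z. SHEN, H. YANG, AND S. ZHANG, *Deep network approximation for smooth functions*, SIAM J. Math. Anal., 53 (2021), pp. 5465–5506.

[13] C. MEYER AND A. RÖSCH, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim., 43 (2004), pp. 970–985.

[14] J. RENEGAR, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity, 3 (1987), pp. 90–113.

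[15] R. I. SAYE, *High-order quadrature on multi-component domains implicitly defined by multivariate polynomials*, J. Comput. Phys., 448 (2022), 110720.

[16] A. SPRINGER AND B. VEXLER, *Third order convergent time discretization for parabolic optimal control problems with control constraints*, Comput. Optim. Appl., 57 (2014), pp. 205–240.

[17] J. TAUSCH, *A fast method for solving the heat equation by layer potentials*, J. Comput. Phys., 224 (2007), pp. 956–969.

[18] D. WACHSMUTH AND J.-E. WURST, *Exponential convergence of $hp$-finite element discretization of optimal boundary control problems with elliptic partial differential equations*, SIAM J. Control Optim., 54 (2016), pp. 2526–2552.

[19] Y. YOMDIN, *Semialgebraic complexity of functions*, J. Complexity, 21 (2005), pp. 111–148.
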